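\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{Liouville analysis for heavy ball methods: Global convergence, rates,\\ and separation from gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global optimality results for the noiseless training of wide networks in the feature-learning scaling are mostly conditional: they assume that the dynamics converges, and they give no rate. We show that momentum can remove both limitations. We consider networks with analytic activations and normalized neurons. The hidden layers are trained by the heavy ball method, with small friction and a random initial velocity, and the output layer is trained by multiplicative updates. This dynamics dissipates energy but nearly preserves phase-space volume, so the neurons cannot collapse. We deduce that \emph{(i)} the two-layer mean-field dynamics reaches the Bayes risk from every bounded, compactly supported initial density; \emph{(ii)} at any depth, the one-pass stochastic heavy ball method (SHB) approaches the optimal population risk at an explicit rate, with a width that is quadratic in the training time and independent of the input dimension; and \emph{(iii)} both statements are false for gradient flow. No noise is injected during training, and the hidden layers may learn arbitrarily fast.
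\end{abstract}

\section{Introduction}

Gradient methods fit wide neural networks reliably, although the risk is not convex. The mean-field approach \cite{MMN,CB} explains part of this success in a scaling where the features move. For noiseless training, its typical conclusion is conditional: if the initialization has full support and the dynamics converges, then the limit is optimal \cite{CB,PN,PPP}. The obstacle to a stronger statement is collapse. Gradient descent draws the neurons together, and it may destroy their diversity before the risk has become small. Adding noise restores diversity and yields rates \cite{Ch22,NWS}.

Wu, Kungurtsev and Mondelli \cite{WKM} carried the noiseless theory over to the stochastic heavy ball method (SHB). Their global optimality theorem concerns three layers and assumes a mode of convergence. Their bound between the finite network and its limit is doubly exponential in time. They ask whether the convergence assumption can be relaxed, whether a rate can be proved, whether deeper networks can be handled, and whether momentum has a provable benefit in this regime.

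In this paper, momentum is the reason why training succeeds. By Liouville's theorem, the heavy ball method contracts phase-space volume only through its friction, whatever the forces are. The output layer can be trained so that it removes energy without contracting the volume occupied by a neuron. Hence, when the friction is small, the neurons cannot concentrate on a small set. On the other hand, if the dissipation is small, most neurons lie where their correlation with the residual nearly vanishes. This correlation is an analytic function of the weights, so it must be small everywhere, and the network is nearly optimal. Our contributions are the following.

\begin{enumerate}
\item For two layers, we prove global convergence of the noiseless mean-field dynamics on the population risk, with a rate (Theorem \ref{thm:mf}). The initial density may be supported on an arbitrarily small set, and nothing is assumed about the trajectory.
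\item For any number of layers, we bound the risk of the one-pass SHB iteration at finite width (Theorem \ref{thm:shb}). Width $T^2$ suffices for training time $T$. The bound depends neither on the input dimension nor on the learning rate of the hidden layers, and its proof does not pass through a mean-field limit.
\item We give a problem to which both theorems apply and on which gradient flow keeps a constant excess risk forever (Theorem \ref{thm:gf}).
\end{enumerate}

Our setting differs from that of \cite{WKM}: the activation is analytic, the neurons are normalized, the output layer is updated multiplicatively and without momentum, the initial velocity is random, and the friction is small. We answer the questions above in this setting. We do not settle them for zero initial velocity and an arbitrary fixed friction.

\textbf{Organization of the paper.} Section \ref{sec:rel} reviews the literature and Section \ref{sec:setup} describes the model. Section \ref{sec:limit} introduces the mean-field equation. Sections \ref{sec:mf}, \ref{sec:shb} and \ref{sec:gf} present the three results, and Section \ref{sec:disc} lists open problems. All proofs are in the appendix.

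\section{Related work}\label{sec:rel}

\textbf{Mean-field analysis for two-layer networks.} Chizat and Bach \cite{CB} proved that limits of the gradient flow are optimal. Petit, Poon and Peyr\'e \cite{PPP} extend this to further models, again assuming convergence. Chizat \cite{Ch22s} obtains rates by combining multiplicative updates of the output weights with sufficiently slow updates of the features. We also use multiplicative updates, but we do not slow the features down. Glasgow and Bruna \cite{GB} control finite-width effects uniformly in time, given a decay rate for the mean-field loss. Boursier and Flammarion \cite{BF} show that the alignment of ReLU neurons can trap gradient flow, and our example in Section \ref{sec:gf} is in the same spirit.

\textbf{Multi-layer networks.} The theorems of \cite{PN,WKM} for three layers, and of \cite{CYZG} for deeper networks, are conditional on convergence. Rates are known for certain models trained on finitely many samples \cite{CVB}. The work closest to ours in viewpoint is that of Tsipory et al.\ \cite{TGHSS}, who prove global convergence in deep networks through the second law of thermodynamics. Their algorithm adds Gaussian noise to the gradient updates, whereas ours has no randomness beyond the initialization and the data.

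\textbf{Optimization with momentum.} With injected noise, the two-layer heavy ball dynamics converges to the minimizer of a free energy \cite{KCH,CLRW}. Without noise, there are results for geodesically convex functionals \cite{CLTW}, for linear networks \cite{ZP}, and for mean-field Adam under a \L ojasiewicz inequality \cite{HC}. Jelassi and Li \cite{JL} prove a benefit of momentum for a specific classification model. Clerico et al.\ \cite{CFDGD} track the density of deterministic methods, including momentum, to obtain generalization bounds. To our knowledge, preservation of volume has not been used before to prove global convergence of network training.

\textbf{Tools.} Proposition \ref{prop:vol} adapts the change of variables behind Jarzynski's identity \cite{Jar}. Lemma \ref{lem:remez} is a classical Remez-type inequality, see e.g.\ \cite{Bru}. Proposition \ref{prop:prior} uses the small-ball method of \cite{KM}.

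\section{Problem setup}\label{sec:setup}

\subsection{Network architecture}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors. As in weight normalization \cite{SK}, a neuron has a gain and a direction. A neuron with $m\ge2$ inputs is a point of the $m$-dimensional manifold
\[
\M_m=(\R/2\pi\mathbb Z)\times\{\omega\in\R^m:|\omega|^2=m\},
\]
and $\theta=(\varphi,\omega)\in\M_m$ has weight vector $w(\theta)=\sin(\varphi)\,\omega$. Let $\mu_m$ be the uniform probability measure on $\M_m$. The network has input $x\in\R^D$, with $D\ge2$, and $L\ge1$ hidden layers of width $n$:
\begin{equation}\label{eq:net}
z_0(x)=x,\qquad z_{l,j}(x)=\frac1{\sqrt n}\,\sigma\big(w(\theta_{l,j})\cdot z_{l-1}(x)\big),\qquad
f(x)=\frac1n\sum_{j=1}^n\sinh(b_j)\,u_j(x),
\end{equation}
where $u_j=\sqrt n\,z_{L,j}$ and $b_j\in\R$. Thus $L=1$ and $L=2$ give two-layer and three-layer networks. The hidden parameters form a point $\theta$ of $\M=\M_D^n\times\M_n^{n(L-1)}$, whose uniform probability measure we denote by $\mu$.

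\subsection{Training algorithm}

The population risk is $R(f)=\E\,\ell(y,f(x))$, where $(x,y)\sim\mathcal D$. The Bayes risk $R^*$ is its infimum over measurable $f$. Primes denote derivatives of $\ell$ in its second argument.

Fix a step size $\varepsilon>0$, a friction $\gamma\ge0$ and a hidden learning rate $\kappa\ge1$, and let $\beta=1-\gamma\varepsilon$. The state is $(b,\theta,v)$, where the velocity $v$ is tangent to $\M$ at $\theta$. Step $k$ draws a fresh sample $(x_k,y_k)$ and performs, in this order,
\begin{equation}\label{eq:shb}
\begin{split}
v&\leftarrow\beta v-\varepsilon\kappa n\,\nabla_\theta\,\ell(y_k,f(x_k)),\\
b_j&\leftarrow b_j-\varepsilon\,\ell'(y_k,f(x_k))\,u_j(x_k)\qquad\text{for all $j$ simultaneously},\\
(\theta,v)&\leftarrow\mathrm{Geo}_\varepsilon(\theta,v).
\end{split}
\end{equation}
Here $\mathrm{Geo}_\varepsilon$ is the geodesic flow for time $\varepsilon$: each gain and each direction moves along a circle at constant speed. In flat space, the first and third lines are the SHB iteration of \cite{WKM}. The factor $n$ gives the mean-field scaling for $L=1$ and the maximal update scaling \cite{YH} in general. We write $f_k$ for the network after $k$ steps.

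The second line is the exponentiated gradient update for signed weights \cite{KW,GHS}. In continuous time, it is ordinary gradient flow, at rate $1/2$, on the two factors of
$\sinh b=\sqrt2\cosh(b/2)\cdot\sqrt2\sinh(b/2)$.
It therefore describes an output weight preceded by a trainable scale.

\subsection{Assumptions}

Let $I=\{d\ge0:\sigma^{(d)}(0)\neq0\}$. For $q,B\ge1$, we compare the network with the polynomials
\[
\mathcal P(q,B)=\Big\{x\mapsto\sum_{d\in I,\ d\le q}S_d\cdot x^{\otimes d}\ :\ \sum_d|S_d|\le B\Big\}.
\]

\begin{assumption}\label{ass:A}
There is a constant $K\ge1$ such that the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item (Activation) $\sigma:\R\to[-1,1]$ is not constant, and it extends to a bounded holomorphic function on a strip around $\R$.
\item (Data and loss) Almost surely, $|x|\le1$ and $\ell(y,\cdot)$ is non-negative, convex and $C^2$, with $|\ell'|\le1$, $\ell''\le K$ and $\ell(y,0)\le K$.
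\item (Universal approximation) The infimum of $R$ over $\bigcup_{q,B}\mathcal P(q,B)$ is $R^*$.
\end{enumerate}
\end{assumption}

Examples are the $\tanh$ or sigmoid activation, with the logistic loss or with the $\log\cosh$ loss and bounded labels. Condition (A3) is used only in statements involving $R^*$. It holds for every data distribution in which one coordinate of $x$ is a non-zero constant. Indeed, $I$ is infinite, so the union then contains all polynomials in the other coordinates. These are dense in $L^1$, $R$ is Lipschitz on $L^1$, and bounded predictors approach $R^*$ by truncation.

\begin{assumption}\label{ass:B}
For networks of finite width we also require the following.
\begin{enumerate}[label=(B\arabic*)]
\item (Activation) $\sigma$ is entire and $|\sigma(\zeta)|\le K\exp(K(\operatorname{Im}\zeta)^2)$. If $L\ge2$, then $\sigma'(0)\ne0$.
\item (Initialization of weights) $\theta(0)\sim\mu$. Independently, the $b_j(0)$ are i.i.d., with a density that is at most $1$ and supported in $[-2,2]$.
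\item (Initialization of momentum) Given the weights, $v(0)$ is a centered Gaussian tangent vector with covariance $\kappa\tau\,\mathrm{Id}$, where $\tau\in(0,1]$.
\end{enumerate}
\end{assumption}

Condition (B1) holds for $\operatorname{erf}$, for $\sin$, and for $\tanh$ convolved with any Gaussian. The parameter $\tau$ may be arbitrarily small.

\section{Derivation of the mean-field limit}\label{sec:limit}

Let $L=1$. When $n\to\infty$ and $\varepsilon\to0$, the average over the neurons becomes an expectation over one random neuron $(b,\theta,v)\in\R\times T\M_D$, with law $\rho_t$. Define
\[
f_t(x)=\E_{\rho_t}[\sinh(b)\,\sigma(w(\theta)\cdot x)],\quad
r_t(x)=\E[\ell'(y,f_t(x))\mid x],\quad
g_t(\theta)=\E_x[r_t(x)\,\sigma(w(\theta)\cdot x)].
\]
We allow any continuous friction $\gamma(t)\ge0$ and set $\Gamma(t)=\int_0^t\gamma$. With $\nabla_t$ the covariant derivative, the mean-field ODE is
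\begin{equation}\label{eq:mf}
\dot b=-g_t(\theta),\qquad\dot\theta=v,\qquad\nabla_tv=-\gamma(t)\,v-\kappa\sinh(b)\,\nabla g_t(\theta).
\end{equation}
Densities are taken with respect to $db\,\mu_D(d\theta)\,dv$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product under the law of $x$, and $H(t)=\E_{\rho_t}|v|^2/(2\kappa)$ for the kinetic energy.

\begin{proposition}\label{prop:mf}
Assume (A1)--(A2), and let $\rho_0$ have compact support and density at most $M$. Then (\ref{eq:mf}) has a unique solution for all $t\ge0$, the density of $\rho_t$ is at most $Me^{D\Gamma(t)}$, and
\begin{equation}\label{eq:id}
\frac{d}{dt}\big(R(f_t)+H(t)\big)=-\E_{\rho_t}[\cosh(b)\,g_t(\theta)^2]-2\gamma(t)H(t),\qquad
\frac d{dt}\E_{\rho_t}\cosh b=-\langle r_t,f_t\rangle\le K.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:apriori}. Note that for $\gamma=0$ the energy still decreases, while the bound on the density does not change.

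\section{Global convergence of the mean-field ODE for two-layer networks}\label{sec:mf}

\begin{theorem}\label{thm:mf}
Let Assumption \ref{ass:A} hold, and let $\rho_0$ have compact support and a bounded density. There are $C,c>0$, depending only on $\sigma,K,D,q,\kappa,\rho_0$, such that for every friction, every $f^*\in\mathcal P(q,B)$ and every $t\ge1$,
\begin{equation}\label{eq:mfrate}
\frac1t\int_0^tR(f_s)\,ds\le R(f^*)+CB\,t^{-c/\Lambda(t)},\qquad\Lambda(t)=1+\Gamma(t)+\log\log(e+t).
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\gamma$ is non-increasing, $\gamma(t)=o(1/t)$ and $\Gamma(\infty)=\infty$, then $\lim_{t\to\infty}R(f_t)=R^*$.
\item If $\gamma(t)=\alpha/(1+t)$ with $\alpha>0$, then $\limsup_{t\to\infty}R(f_t)\le R(f^*)+CBe^{-c/\alpha}$.
\item For constant friction, $\lim_{\gamma\downarrow0}\limsup_{t\to\infty}R(f_t)=R^*$.
\end{enumerate}
\end{theorem}

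The theorem needs neither full support nor convergence of the parameters, and it does not require the Bayes risk to be attained. It applies even when all neurons start, almost at rest, next to a spurious local minimum.

We sketch the argument, which is given in Appendix \ref{app:mf}. By (\ref{eq:id}), a typical neuron has $|v|=O(1)$ and $|b|=O(\log t)$. The bound on the density then forces the positions to spread over a set of measure at least of order $e^{-D\Gamma(t)}/\log t$. Again by (\ref{eq:id}), $g_t$ is of order at most $t^{-1/2}$ on such a set at most times. Analyticity propagates this smallness to all of $\M_D$, and convexity of the loss turns it into a bound on the risk.

\section{Global convergence of SHB for multi-layer networks}\label{sec:shb}

\begin{theorem}\label{thm:shb}
Let Assumptions \ref{ass:A} and \ref{ass:B} hold. There is a constant $C$, depending only on $\sigma,K,L,q$, with the following property. Let $T\ge3$, and run (\ref{eq:shb}) for $N=T/\varepsilon$ steps, where
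\[
n\ge T^2,\qquad0\le\gamma\le1/T,\qquad\varepsilon\le(nD\kappa)^{-C}.
\]
Then, for every $f^*\in\mathcal P(q,B)$,
\begin{equation}\label{eq:shbrate}
\frac1N\sum_{k=0}^{N-1}\E\,R(f_k)\le R(f^*)+B\exp\Big(C\Lambda-\frac{\log T}{C\Lambda^L}\Big),\qquad\Lambda=\frac1\tau+\log\log T.
\end{equation}
In particular, for any $\tau$ and any $\epsilon>0$, one can choose $T$ and $\varepsilon$ so that the left-hand side is at most $R^*+\epsilon$.
\end{theorem}

For fixed $\tau$, the last term of (\ref{eq:shbrate}) is at most $\epsilon$ after time
\[
T=(B/\epsilon)^{O((\log\log(B/\epsilon))^L)},
\]
which is almost polynomial. The width $T^2$ and the admissible friction $1/T$ do not depend on $D$ or $\kappa$. At this width, the number of samples needed is polynomial in $T$, $D$ and $\kappa$. Since $\kappa$ is arbitrary, the hidden weights need not stay near their initial values, and the output layer need not be faster than the others.

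The proof, in Appendix \ref{app:shb}, works with the joint law of all the parameters. The update of $b$ has a Jacobian that differs from the identity by a matrix of rank one. Its total contraction is therefore $e^{-O(T^2)}$, which is a constant factor per neuron when $n\ge T^2$. We deduce that, at each step, SHB is unlikely to lie in any set of hidden weights whose $\mu$-measure is below $e^{-C\Lambda n}$. We then show that the networks with degenerate last-layer features form such a set.

\section{Comparison with gradient flow}\label{sec:gf}

We keep the two-layer architecture and the rule for the output layer, and we remove the momentum:
\begin{equation}\label{eq:gf}
\dot b=-g_t(\theta),\qquad\dot\theta=-\kappa\sinh(b)\,\nabla g_t(\theta).
\end{equation}
An empirical initial law gives a network of finite width. Take $D=2$, $\sigma=\cos$ and $\ell(y,\hat y)=\log\cosh(\hat y-y)$. Let $(x,y)$ equal $(0,4)$ or $(e_1/\sqrt2,6)$ with equal probabilities, where $e_1=(1,0)$. The polynomial $4+4x_1^2\in\mathcal P(2,8)$ has zero risk, and both Assumption \ref{ass:A} and (B1) hold.

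\begin{theorem}\label{thm:gf}
In this problem, suppose that every neuron starts with $b\in[1,2]$ and $|\cos\varphi|\ge e^{-\kappa/8}$. Then the solution of (\ref{eq:gf}) satisfies $R(f_t)-R^*>0.4$ for all $t\ge0$. In particular, if $n$ neurons are drawn independently and uniformly from $[1,2]\times\M_2$, this happens with probability at least $1-ne^{-\kappa/8}$.
\end{theorem}

The proof is in Appendix \ref{app:gf}. The first statement covers initial densities from which the heavy ball dynamics reaches zero risk, by Theorem \ref{thm:mf}. The second shows that, from the initialization (B2), gradient flow can need a width exponential in $\kappa$, even with unlimited time and data. By Theorem \ref{thm:shb}, SHB succeeds there with a width and a time that do not depend on $\kappa$. This is a comparison at a given hidden learning rate, and it does not exclude that gradient flow succeeds with a smaller one.

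\section{Discussion and future directions}\label{sec:disc}

We have shown that a weakly damped heavy ball method keeps the neurons diverse, a role usually assigned to injected noise. This gives unconditional and quantitative guarantees on the population risk at every depth. Several questions remain.

\textbf{Additive updates of the output layer.} We use that $b$ ranges over an interval of length $O(\log T)$. With additive updates the corresponding range is polynomial in $T$, which is too large for Lemma \ref{lem:remez}.

\textbf{Zero initial velocity and ReLU.} For $v(0)=0$ the initial law has no density, and for ReLU the function $g_t$ need not be analytic. Our argument covers neither case.

\textbf{Beyond kernel rates.} Our bounds show that training does not get trapped, however fast the features move. They do not show an advantage over kernel methods. Such a result would require a description of the features that are learned.

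\appendix
\paragraph{Organization of the appendix.} Appendix \ref{app:apriori} contains the energy estimates. Appendices \ref{app:mf}, \ref{app:shb} and \ref{app:gf} prove Theorems \ref{thm:mf}, \ref{thm:shb} and \ref{thm:gf}. Appendix \ref{app:tech} collects the analytic and probabilistic tools. The constants $C,c>0$ may change from line to line, and they depend only on the quantities listed in the theorem being proved.

\section{A-priori estimates}\label{app:apriori}

For a function $r$ of the input with $\|r\|_{L^2}\le1$, set
\[
\|r\|_*=\max_{d\in I,\ d\le q}\big|\E[r(x)\,x^{\otimes d}]\big|\le1,
\]
with the convention that an empty maximum is zero. Let $f$ be a bounded predictor and $r(x)=\E[\ell'(y,f(x))\mid x]$ its residual. For $f^*\in\mathcal P(q,B)$, convexity of the loss gives
\begin{equation}\label{eq:cvx}
R(f)-R(f^*)\le\langle r,f\rangle+B\|r\|_*,\qquad R(f)\le K+\langle r,f\rangle,\qquad-\ell'(y,\hat y)\,\hat y\le K.
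\end{equation}

\subsection{The mean-field ODE}

\begin{proof}[Proof of Proposition \ref{prop:mf}]
Whatever the law $\rho_t$ is, $|g_t|\le1$ and the derivatives of $g_t$ are bounded. Hence, on a finite time interval, all trajectories remain in a fixed compact set. There, the vector field is Lipschitz in the state and, for the Wasserstein distance, in the law. The standard Picard iteration \cite[Theorem 1.1]{Szn} gives existence and uniqueness.

Now regard $g_t$ as given. The geodesic flow preserves $\mu_D(d\theta)\,dv$. The velocity of $b$ does not depend on $b$, and the force $\kappa\sinh(b)\nabla g_t$ does not depend on $v$. The divergence of the vector field in (\ref{eq:mf}) is therefore $-D\gamma(t)$, which gives the bound on the density. Finally,
\[
\frac d{dt}R(f_t)=\E_{\rho_t}\big[-\cosh(b)\,g_t^2+\sinh(b)\,\nabla g_t\cdot v\big],\qquad
\dot H=-2\gamma H-\E_{\rho_t}[\sinh(b)\,\nabla g_t\cdot v],
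\]
and $\frac d{dt}\E_{\rho_t}\cosh b=-\E_{\rho_t}[\sinh(b)\,g_t]=-\langle r_t,f_t\rangle$. Together with (\ref{eq:cvx}), this proves (\ref{eq:id}).
\end{proof}

\subsection{The SHB iteration}

We work under the hypotheses of Theorem \ref{thm:shb}. Let $Q=nD\kappa$, so that $Q\ge18$ and $T\le Q$. By taking the exponent in the step size condition large enough, we may assume $\varepsilon Q^C\le1$ for each of the finitely many constants $C$ below. Let $r_k$ be the residual of $f_k$, and set
\[
A_k=\frac1n\sum_j\cosh b_j(k),\qquad H_k=\frac{|v(k)|^2}{2\kappa n},\qquad W_k=\beta^{-2k}H_k-H_0,\qquad
\Delta_k=\frac1n\sum_j\langle r_k,u_j\rangle^2=\big|\E_x[r_kz_L]\big|^2,
\]
where the features are those of step $k$.

\begin{lemma}\label{lem:A}
For every data sequence, every initial state with $b(0)\in[-2,2]^n$ and every $k\le N$, we have $A_k\le\bar A:=10KT$. Moreover, $\varepsilon\sum_{k<N}\E\langle r_k,f_k\rangle\le5$.
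\end{lemma}

\begin{proof}
Each $b_j$ moves by at most $\varepsilon\le1/2$ per step, so Taylor's formula gives
\begin{equation}\label{eq:Astep}
\big|A_{k+1}-A_k+\varepsilon\,\ell'(y_k,f_k(x_k))\,f_k(x_k)\big|\le\varepsilon^2A_k.
\end{equation}
By (\ref{eq:cvx}), $A_{k+1}\le(1+\varepsilon^2)A_k+K\varepsilon$. Since $A_0\le4$, we get $A_k\le e^{\varepsilon T}(4+KT)\le\bar A$. Summing (\ref{eq:Astep}) and taking expectations bounds the second quantity by $4+\varepsilon T\bar A\le5$.
\end{proof}

\begin{lemma}\label{lem:energy}
There are a constant $C_1$ and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C/n$ on which
\[
W_k+\varepsilon\sum_{i<k}\Delta_i\le C_1\qquad\text{for all }k\le N.
\]
\end{lemma}

\begin{proof}
We have $\E|v(0)|^2=\kappa\tau\dim\M\le LQ^2$. Thus $|v(0)|\le Q^2$ outside an event of probability $L/Q^2$. We condition on an initial state with this property.

On the convex set $\{b:\frac1n\sum_j\cosh b_j\le\bar A\}$, every $\cosh b_j$ is at most $n\bar A$. All weight vectors have norm at most $Q$, and $\sigma,\sigma',\sigma''$ are bounded. By the chain rule, the loss and its first two derivatives in $(b,\theta)$ are bounded by $Q^C$ there, uniformly in the sample. Hence $|v(k)|\le Q^C$ for all $k\le N$.

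Write $\ell_k$ and $\ell_k'$ for the loss and its derivative on the sample of step $k$. The geodesic flow preserves $|v|$. Expanding the square in $H_{k+1}$ and applying Taylor's formula to $R$ gives
\begin{align*}
H_{k+1}-\beta^2H_k&=-\varepsilon\,\nabla_\theta\ell_k\cdot v(k)+O(\varepsilon^2Q^C),\\
R(f_{k+1})-R(f_k)&=\varepsilon\,\nabla_\theta R\cdot v(k)-\frac\varepsilon n\sum_j\cosh(b_j)\,\langle r_k,u_j\rangle\,\ell'_k\,u_j(x_k)+O(\varepsilon^2Q^C).
\end{align*}
Given the past, the sum of the two right-hand sides has expectation at most $-\varepsilon\Delta_k+\varepsilon^2Q^C$. Since $\gamma T\le1$, we have $1\le\beta^{-2k}\le e^4$ for $k\le N$. Define
\[
Y_k=\beta^{-2k}\big(H_k+R(f_k)\big)+2e^4\gamma A_k+\varepsilon\sum_{i<k}\Delta_i.
\]
The increment of the first term is
\[
\beta^{-2k-2}\big[H_{k+1}-\beta^2H_k+R(f_{k+1})-R(f_k)+(1-\beta^2)R(f_k)\big].
\]
By (\ref{eq:cvx}), $\beta^{-2k-2}(1-\beta^2)R(f_k)\le2e^4\gamma\varepsilon\,(K+\langle r_k,f_k\rangle)$. By (\ref{eq:Astep}), the expected increment of $2e^4\gamma A_k$ cancels the term in $\langle r_k,f_k\rangle$. Hence $Y_{k+1}-Y_k$ has conditional expectation at most $2e^4K\gamma\varepsilon+\varepsilon^2Q^C$, and absolute value at most $\varepsilon Q^C$.

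By Kolmogorov's maximal inequality, the martingale part of $Y$ exceeds $1$ at some step $k\le N$ with probability at most $T\varepsilon Q^C\le1/n$. Otherwise, $Y_k\le Y_0+2e^4K+2$ for all $k\le N$. The claim follows because $R\ge0$, $R(f_0)\le K+4$ and $\gamma A_0\le4$.
\end{proof}

\section{Global convergence -- Two-layer networks}\label{app:mf}

\begin{lemma}\label{lem:sb1}
Assume (A1) and $|x|\le1$. Let $\|r\|_{L^2}\le1$ and $g(\theta)=\E_x[r(x)\sigma(w(\theta)\cdot x)]$. If $\mu_D(|g|\le\eta)\ge p$ for some $\eta,p\in(0,1]$, then $\|r\|_*\le C\eta^{c/\log(2/p)}$.
\end{lemma}

\begin{proof}
Let $U$ be the closed ball of radius $\sqrt D$, let $G(w)=\E_x[r(x)\sigma(w\cdot x)]$, and let $S=\{w\in U:|G(w)|\le\eta\}$. Under $\mu_D$, the vector $w(\theta)$ has a Lebesgue density proportional to $|w|^{1-D}(D-|w|^2)^{-1/2}$. This density lies in $L^a(U)$ for some $a>1$. By H\"older's inequality, $S$ has volume at least $cp^C$.

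Fix $w_0\in U$. By integration in polar coordinates around $w_0$, there is a unit vector $e$ such that
\[
E=\{s\in[0,1]:w_0+2\sqrt D\,se\in S\}
\]
has length at least $cp^C$. The function $s\mapsto G(w_0+2\sqrt D\,se)$ is holomorphic and bounded by $C$ on a strip whose width depends only on $\sigma$ and $D$. Lemma \ref{lem:remez} with $d=0$ gives
\[
\eta':=\sup_U|G|\le C\eta^{c/\log(2/p)}.
\]
Note that $\eta'\le1$. For $|\omega|^2=D$, apply the same lemma to $s\mapsto G(s\omega)$, with $E=[-1,1]$. For all $d\le q$ we obtain
\[
\big|\sigma^{(d)}(0)\ \omega^{\otimes d}\cdot\E[r\,x^{\otimes d}]\big|\le C(\eta')^c.
\]
The supremum of $|\omega^{\otimes d}\cdot S_d|$ over $\omega$ is a norm on the finite-dimensional space of symmetric tensors $S_d$. The result follows by equivalence of norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Let $\mathcal E(t)=R(f_t)+H(t)$, $A(t)=\E_{\rho_t}\cosh b$ and $\Delta(t)=\E_{\rho_t}g_t(\theta)^2\le1$. By (\ref{eq:id}), $\mathcal E$ is non-increasing and
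\begin{equation}\label{eq:mfb}
\int_0^\infty(\Delta+2\gamma H)\,dt\le\mathcal E(0),\qquad A(t)\le A(0)+Kt,\qquad\int_0^t\langle r_s,f_s\rangle\,ds\le A(0).
\end{equation}
Fix $t$ and $\eta>2\sqrt{\Delta(t)}$. By three applications of Markov's inequality, the set
\[
\big\{\cosh b\le4A(t),\quad|v|^2\le8\kappa\mathcal E(0),\quad|g_t(\theta)|\le\eta\big\}
\]
has probability at least $1/4$ under $\rho_t$. Its volume is at most $C\log(e+t)\,\mu_D(|g_t|\le\eta)$. The bound on the density in Proposition \ref{prop:mf} therefore gives
\[
\mu_D(|g_t|\le\eta)\ge\frac{c\,e^{-D\Gamma(t)}}{\log(e+t)}.
\]
We apply Lemma \ref{lem:sb1} and let $\eta\downarrow2\sqrt{\Delta(t)}$, to get
\[
\|r_t\|_*\le C\,\Delta(t)^{c/\Lambda(t)}
\]
with $c\le1$. If $\Delta(t)\ge1/4$, this inequality is trivial. Since $\Lambda$ is non-decreasing and $\Delta\le1$, Jensen's inequality yields
\[
\frac1t\int_0^t\|r_s\|_*\,ds\le\frac Ct\int_0^t\Delta(s)^{c/\Lambda(t)}\,ds\le C\Big(\frac{\mathcal E(0)}t\Big)^{c/\Lambda(t)}.
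\]
Together with (\ref{eq:cvx}) and (\ref{eq:mfb}), this proves (\ref{eq:mfrate}).

For the remaining claims, monotonicity of $\mathcal E$ gives, for every $t\ge1$,
\begin{equation}\label{eq:last}
\limsup_{s\to\infty}R(f_s)\le\mathcal E(t)\le R(f^*)+CB\,t^{-c/\Lambda(t)}+\frac1t\int_0^tH(s)\,ds.
\end{equation}
In cases (i) and (ii), the last term has lower limit $0$. Otherwise, there would be $a,a'>0$ with $\int_0^uH\ge au-a'$ for all $u$. Since $\gamma$ is non-increasing, $\gamma\one_{[0,t]}$ is a positive mixture of the functions $\one_{[0,u]}$, with total mass $\gamma(0)$. Hence $\int_0^t\gamma H\ge a\Gamma(t)-a'\gamma(0)\to\infty$, contradicting (\ref{eq:mfb}).

As $t\to\infty$, the factor $t^{-c/\Lambda(t)}$ tends to $0$ in case (i) and to $e^{-c/\alpha}$ in case (ii). This proves (ii), and (i) follows by taking the infimum over $f^*$ and using (A3).

In case (iii), take $t=S/\gamma$ in (\ref{eq:last}), with $S$ fixed. The last term is at most $\mathcal E(0)/(2S)$, and $t^{-c/\Lambda(t)}\to0$ as $\gamma\downarrow0$. Letting $S\to\infty$ and using (A3) concludes the proof.
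\end{proof}

\section{Global convergence -- Multi-layer networks}\label{app:shb}

\subsection{Bound between the SHB dynamics and its initialization}

\begin{proposition}\label{prop:vol}
There is a constant $C_2\ge1$ such that, for every $k\le N$ and every Borel set $\mathcal B\subset\M$,
\[
\E\big[e^{-nW_k/\tau}\,\one\{\theta(k)\in\mathcal B\}\big]\le(C_2\log T)^n\,\mu(\mathcal B).
\]
\end{proposition}

\begin{proof}
Fix the data sequence, and let $P=\dim\M$. We compute the Jacobians of the three maps in (\ref{eq:shb}) with respect to $db\,\mu(d\theta)\,dv$. The first map is a bijection with Jacobian $\beta^P$. The third is a bijection that preserves the measure, by Liouville's theorem.

The second map fixes $(\theta,v)$. It moves $b$ parallel to the vector $u=(u_j(x_k))_j$, which does not depend on $b$. Its differential in $b$ is the identity minus a matrix of rank at most one. On the convex set $\mathcal A=\{b:\frac1n\sum_j\cosh b_j\le\bar A\}$, the determinant is
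\[
1-\varepsilon\,\ell''\cdot\frac1n\sum_j\cosh(b_j)\,u_j^2\ \ge\ 1-\varepsilon K\bar A\ \ge\ e^{-2\varepsilon K\bar A}.
\]
This number is also the derivative of the map along lines parallel to $u$. Each such line is mapped to itself, so the map is injective on $\mathcal A$.

By Lemma \ref{lem:A}, the iterates stay in $\mathcal A$. Hence, on $\{b(0)\in[-2,2]^n\}$, the map from the initial state to the state at step $k$ is injective. Its Jacobian is at least
\[
\beta^{kP}e^{-2KT\bar A}=\beta^{kP}e^{-20K^2T^2}\ge\beta^{kP}e^{-20K^2n}.
\]
The initial density is at most $(2\pi\kappa\tau)^{-P/2}e^{-nH_0/\tau}$. After multiplication by $e^{-nW_k/\tau}$, this bound becomes $(2\pi\kappa\tau)^{-P/2}\exp(-\beta^{-2k}|v(k)|^2/(2\kappa\tau))$. By a change of variables, the expectation is at most
\[
e^{20K^2n}\beta^{-kP}\int_{\mathcal A}db\int_{\mathcal B}\mu(d\theta)\int(2\pi\kappa\tau)^{-P/2}e^{-\beta^{-2k}|v|^2/(2\kappa\tau)}\,dv
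=e^{20K^2n}\operatorname{vol}(\mathcal A)\,\mu(\mathcal B).
\]
By Jensen's inequality, $\sum_j|b_j|\le n\log(2\bar A)$ on $\mathcal A$. Therefore
\[
\operatorname{vol}(\mathcal A)\le\frac{(2n\log(2\bar A))^n}{n!}\le(2e\log(2\bar A))^n.
\]
Averaging over the data completes the proof.
\end{proof}

\subsection{Non-degeneracy of random networks}

We first prove a dimension-free counterpart of Lemma \ref{lem:sb1}.

\begin{lemma}\label{lem:sb2}
Let $z:\R^D\to\R^m$ be measurable with $|z|\le1$, let $\|r\|_{L^2}\le1$, and let $\delta\in(0,1]$ and $p\in(0,1/2]$. Suppose that $|\E_x[r\,z^{\otimes d}]|\ge\delta$ for some $d\in I$ with $d\le q$. Then
\[
\mu_m\Big(\big|\E_x[r\,\sigma(w(\theta)\cdot z)]\big|\le\eta(p,\delta)\Big)\le p,\qquad
\eta(p,\delta):=(p\delta)^{C_3\log(1/p)},
\]
where $C_3$ depends only on $\sigma,K,q$.
\end{lemma}

\begin{proof}
Let $F_\omega(s)=\E_x[r\,\sigma(s\,\omega\cdot z)]$. This is an entire function, and the quantity of interest is $F_\omega(\sin\varphi)$. Write a standard Gaussian vector in $\R^m$ as $\xi=\chi\omega$, where $\chi\ge0$ is independent of $\omega$ and $\E\chi^2=1$.

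\emph{Upper bound on a strip.} By Jensen's inequality in $\chi^2$, we have $\E_\omega e^{(\omega\cdot z)^2/4}\le\E_\xi e^{(\xi\cdot z)^2/4}\le\sqrt2$. By (B1), on the strip $|\operatorname{Im}s|<(4K)^{-1/2}$,
\[
|F_\omega(s)|\le K\,\E_x\big[|r|\,e^{(\omega\cdot z)^2/4}\big].
\]
By Markov's inequality, the right-hand side is at most $5K/p$, except on a set of $\omega$ of probability at most $p/3$.

\emph{Lower bound on a derivative.} Let $S=\E_x[r\,z^{\otimes d}]$ and $h(\omega)=S\cdot\omega^{\otimes d}$, so that $F_\omega^{(d)}(0)=\sigma^{(d)}(0)h(\omega)$. Suppose $d\ge1$. The component of $h(\xi)$ in the $d$-th Wiener chaos has second moment $d!\,|S|^2$, so $\E h(\xi)^2\ge\delta^2$. Since $\Pr(\chi\le2)\ge3/4$, Lemma \ref{lem:cw} gives
\[
\Pr(|h(\omega)|\le t\delta)\le\tfrac43\Pr(|h(\xi)|\le2^dt\delta)\le Ct^{1/d}.
\]
Hence $|F^{(d)}_\omega(0)|\ge c\,p^d\delta$, except with probability at most $p/3$. For $d=0$, this bound holds for every $\omega$.

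\emph{Conclusion.} Fix $\omega$ outside both exceptional sets, and let $E=\{s\in[-1,1]:|F_\omega(s)|\le\eta(p,\delta)\}$. Suppose that $\Pr(\sin\varphi\in E)>p/3$. Since $\Pr(\sin\varphi\in E)\le C|E|^{1/2}$, the length of $E$ is at least $cp^2$. Lemma \ref{lem:remez} then gives
\[
c\,p^d\delta\le\frac Cp\,\eta(p,\delta)^{c/\log(1/p)}=\frac Cp\,(p\delta)^{cC_3}.
\]
As $p\delta\le1/2$, this is false when $C_3$ is large. Adding the three probabilities proves the lemma.
\end{proof}

\begin{proposition}\label{prop:prior}
There is a constant $C_4$ with the following property. Let $\lambda\ge1$, $\delta\in(0,1]$ and
\[
\delta_*=\exp\big(-C_4\lambda^L(\lambda+\log(1/\delta))\big).
\]
Let $\mathcal B$ be the open set of $\theta\in\M$ for which some $r$ satisfies
\[
\|r\|_{L^2}\le1,\qquad\|r\|_*\ge\delta,\qquad\big|\E_x[r\,z_L]\big|<\delta_*.
\]
If $n\ge\delta_*^{-2}$, then $\mu(\mathcal B)\le Le^{-\lambda n}$.
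\end{proposition}

\begin{proof}
Let $p=e^{-2\lambda}/(4e)$ and $\delta_0=\delta$. For $l=1,\dots,L$, let $\eta_l=\eta(p,\delta_{l-1})$ and $\delta_l=p\eta_l/4$. Then
\[
\lambda+\log(1/\delta_l)\le C\lambda\big(\lambda+\log(1/\delta_{l-1})\big),
\]
so $\delta_l\ge\delta_*$ for all $l$ if $C_4$ is large. Within the unit ball of $L^2$, define
\[
\mathcal R_0=\{r:\|r\|_*\ge\delta_0\},\qquad\mathcal R_l=\{r:|\E_x[r\,z_l]|\ge\delta_l\}.
\]
It suffices to show that, for each $l$, the inclusion $\mathcal R_{l-1}\subset\mathcal R_l$ fails with probability at most $e^{-\lambda n}$.

Condition on the layers below $l$. This fixes $\mathcal R_{l-1}$, which we may assume to be non-empty. The functions $\phi_j=\sigma(w(\theta_{l,j})\cdot z_{l-1}(\cdot))$ are then i.i.d.\ elements of the unit ball of $L^2$. For each $r\in\mathcal R_{l-1}$, Lemma \ref{lem:sb2} gives $\Pr(|\langle r,\phi_j\rangle|\le\eta_l)\le p$. Here we use a degree $d$ attaining $\|r\|_*$ if $l=1$, and $d=1$ if $l\ge2$, which is allowed by (B1).

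Let $\psi:\R\to[0,1]$ be $(2/\eta_l)$-Lipschitz, equal to $1$ on $[-\eta_l/2,\eta_l/2]$ and to $0$ outside $[-\eta_l,\eta_l]$. Set
\[
Z=\sup_{r\in\mathcal R_{l-1}}\sum_{j=1}^n\psi(\langle r,\phi_j\rangle).
\]
By Lemma \ref{lem:emp} and $n\ge\delta_l^{-2}$, we have $\E Z\le np+4\sqrt n/\eta_l\le2np$. The exponential bound in the same lemma, with $e^s=1/(4p)$, gives
\[
\Pr(Z\ge n/2)\le(4ep)^{n/2}=e^{-\lambda n}.
\]
If $Z<n/2$, then every $r\in\mathcal R_{l-1}$ has $|\langle r,\phi_j\rangle|>\eta_l/2$ for more than half of the indices $j$. Therefore
\[
|\E_x[r\,z_l]|^2=\frac1n\sum_j\langle r,\phi_j\rangle^2\ge\frac{\eta_l^2}8\ge\delta_l^2,
\]
and $r\in\mathcal R_l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shb}}

Set
\[
\lambda=\frac{C_1}\tau+\log(C_2\log T)+1\le C\Lambda,\qquad\delta=\exp\Big(\lambda-\frac{\log T}{4C_4\lambda^L}\Big).
\]
We claim that
\begin{equation}\label{eq:claim}
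\frac1N\sum_{k<N}\E\|r_k\|_*\le\delta+C\Lambda T^{-1/2}.
\end{equation}
This is trivial if $\delta\ge1$. Otherwise, Proposition \ref{prop:prior} applies with $\delta_*=T^{-1/4}$, and we let $\mathcal B$ be the corresponding set. If $\theta(k)\notin\mathcal B$ and $\|r_k\|_*\ge\delta$, then $\Delta_k\ge T^{-1/2}$. Hence, with $\mathcal G$ the event of Lemma \ref{lem:energy},
\begin{equation}\label{eq:split}
\|r_k\|_*\le\delta+\one_{\mathcal G^c}+\one_{\mathcal G}\one\{\theta(k)\in\mathcal B\}+\sqrt T\,\Delta_k\one_{\mathcal G}.
\end{equation}
On $\mathcal G$ we have $W_k\le C_1$. Propositions \ref{prop:vol} and \ref{prop:prior} thus give
\[
\Pr\big(\mathcal G,\ \theta(k)\in\mathcal B\big)\le e^{nC_1/\tau}(C_2\log T)^n\,Le^{-\lambda n}=Le^{-n}.
\]

It remains to bound the total dissipation. Let $W_N^-=\max(-W_N,0)$. By Jensen's inequality and Proposition \ref{prop:vol} with $\mathcal B=\M$,
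\[
\E W_N^-\le\frac\tau n\log\big(1+\E e^{-nW_N/\tau}\big)\le\log(2C_2\log T).
\]
By Lemma \ref{lem:energy},
\[
\frac1N\sum_{k<N}\E[\Delta_k\one_{\mathcal G}]\le\frac{C_1+\E W_N^-}T\le\frac{C\Lambda}T.
\]
Averaging (\ref{eq:split}) and using $n\ge T^2$ proves (\ref{eq:claim}). Finally, by (\ref{eq:cvx}) and Lemma \ref{lem:A},
\[
\frac1N\sum_{k<N}\E R(f_k)-R(f^*)\le\frac5T+B\big(\delta+C\Lambda T^{-1/2}\big).
\]
Since $B,\Lambda\ge1$ and $\lambda\le C\Lambda$, this gives (\ref{eq:shbrate}). The last term of (\ref{eq:shbrate}) vanishes as $T\to\infty$, so the final statement follows from (A3).\qed

\section{Failure of gradient flow}\label{app:gf}

\begin{proof}[Proof of Theorem \ref{thm:gf}]
For a given neuron, write $a=\sinh b$ and $h=\sin(\varphi)\,\omega_1/\sqrt2\in[-1,1]$. The two predictions are $F_0=\E_{\rho_t}a$ and $F_1=\E_{\rho_t}[a\cos h]$. The two residuals are $s_0=\tanh(F_0-4)$ and $s_1=\tanh(F_1-6)$. Thus $g_t=(s_0+s_1\cos h)/2$, and
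\[
b(t)=b(0)+m(t)-d(t),\qquad\dot m=-\frac{s_0+s_1}2,\qquad\dot d=-\frac{s_1}2(1-\cos h),
\]
with $m(0)=d(0)=0$. The shift $m$ is common to all neurons. Consider an interval $[0,t_*]$ on which every neuron has $b\ge1/2$. On this interval, $a\ge1/2$ and $F_1\le F_0$.

First, $F_1<6$ on $[0,t_*]$. This holds initially, because $\sinh2<4$. At a first time with $F_1=6$, we would have $s_1=0$ and $s_0>0$. Then $\dot\theta=0$ and $\dot b<0$ for every neuron. Since $\cos h>0$, this gives $\dot F_1<0$, a contradiction. Hence $s_1<0$ and $d\ge0$.

Second, $d\le1/4$. Indeed, $\dot\varphi=\frac\kappa2\,a\,s_1\sin(h)\cos(\varphi)\,\omega_1/\sqrt2$, and $h\sin h\ge1-\cos h$ for $|h|\le1$. Therefore
\[
\frac d{dt}\log|\cos\varphi|=\frac\kappa2\,a\,|s_1|\,h\sin h\ge\frac\kappa2\,\dot d.
\]
Integrating gives $d\le\frac2\kappa\log(1/|\cos\varphi(0)|)\le1/4$.

Third, $m\ge0$. Whenever $m=0$, every neuron has $b\le2$. Then $F_1\le F_0<4$, and so $\dot m>0$.

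It follows that $b\ge3/4$ on $[0,t_*]$ for every neuron. Since $|\dot b|\le1$, the interval can be extended by $1/4$, and the conclusions hold for all $t$. By convexity and $F_0\ge F_1$,
\[
R(f_t)=\frac{\log\cosh(F_0-4)+\log\cosh(6-F_1)}2\ge\log\cosh\Big(1+\frac{F_0-F_1}2\Big)\ge\log\cosh1>0.4.
\]
Finally, a uniform $\varphi$ satisfies $\Pr(|\cos\varphi|<e^{-\kappa/8})=\frac2\pi\arcsin(e^{-\kappa/8})\le e^{-\kappa/8}$. A union bound gives the last claim.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Remez-type inequality]\label{lem:remez}
Let $F$ be holomorphic on the strip $|\operatorname{Im}s|<\varrho$, with $|F|\le M$ and $M\ge1$. Suppose that $|F|\le\eta\le1$ on a compact set $E\subset[-1,1]$ of length $|E|>0$. Then
\[
|F^{(d)}(0)|\le CM\,\eta^{\,c/\log(4/|E|)},
\]
where $C,c>0$ depend only on $\varrho$ and $d$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$. The Green function of the strip with pole at $0$ is $G(s)=\log|\coth(\pi s/(4\varrho))|$. It is positive, harmonic away from $0$, and it vanishes on the boundary and at infinity. Moreover,
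\[
G(s)\le G(\operatorname{Re}s)\le\log\big(1+2\varrho/|\operatorname{Re}s|\big).
\]
The potential $V(s)=|E|^{-1}\int_EG(s-\xi)\,d\xi$ is therefore continuous, harmonic off $E$, and zero on the boundary and at infinity. It satisfies
\[
V\le\frac2{|E|}\int_0^{|E|/2}\log(1+2\varrho/t)\,dt\le C\log(4/|E|)=:\bar V.
\]
The function $\log(|F|/M)+\log(1/\eta)\,V/\bar V$ is subharmonic off $E$. It is non-positive on $E$, and its upper limit at the boundary and at infinity is non-positive. By the maximum principle, it is non-positive everywhere. On the circle $|s|=\varrho/2$ we have $V\ge c$, so $|F|\le M\eta^{c/\bar V}$ there. Cauchy's estimate concludes the proof.
\end{proof}

\begin{lemma}[{Carbery--Wright inequality \cite[Theorem 8]{CW}}]\label{lem:cw}
Let $h$ be a non-zero polynomial of degree at most $d$, with $d\ge1$, and let $\xi$ be a standard Gaussian vector of any dimension. Then, for an absolute constant $C$ and all $t>0$,
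\[
\Pr\big(|h(\xi)|\le t\,(\E h(\xi)^2)^{1/2}\big)\le Cd\,t^{1/d}.
\]
\end{lemma}

\begin{lemma}[Suprema of non-negative empirical processes]\label{lem:emp}
Let $\phi_1,\dots,\phi_n$ be i.i.d.\ in the unit ball of a separable Hilbert space, and let $\mathcal R$ be a non-empty subset of that ball. Let $\psi:\R\to[0,1]$ be $a$-Lipschitz, and let $Z=\sup_{r\in\mathcal R}\sum_j\psi(\langle r,\phi_j\rangle)$. Then, for all $s\ge0$,
\[
\E Z\le n\sup_{r\in\mathcal R}\E\,\psi(\langle r,\phi_1\rangle)+2a\sqrt n,\qquad\log\E e^{sZ}\le(e^s-1)\,\E Z.
\]
\end{lemma}

\begin{proof}
By symmetrization and the contraction principle \cite[Chapter 11]{BLM}, the expected supremum of the centered process is at most $2a\,\E\|\sum_j\epsilon_j\phi_j\|\le2a\sqrt n$, where the $\epsilon_j$ are independent random signs.

For the second bound, let $Z_i$ be the same supremum without the $i$-th term. Then $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, so $Z$ is self-bounding. Such a function satisfies $\log\E e^{s(Z-\E Z)}\le(e^s-s-1)\E Z$ \cite[Theorem 6.12]{BLM}.
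\end{proof}

\end{document}
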